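\documentclass{elsart}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}

\begin{frontmatter}
\title{Stability and heavy traffic of retrial queueing systems with lattice retrial times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider the M/G/$m$ retrial queue in which blocked customers retry independently and the retrial time is lattice with a finite exponential moment. A fixed retry timer is the basic example. For every service distribution of finite mean, the system is stable if and only if the load $\rho$ is below one. If the service time has a density bounded by a decaying exponential, the stationary orbit size has the exact order $(1-\rho)^{-1}\log^{3/2}(1/(1-\rho))$ as $\rho\uparrow1$, and at $\rho=1$ the orbit almost surely grows at the exact order $t^{1/2}\log^{3/4}t$. The order $1/(1-\rho)$ known for exponential retrial times therefore does not extend to general ones. For such service times, the lower bounds hold under every policy that keeps waiting times on the lattice and does not know service times in advance. The proofs relate the queue to the up-right matching problem.
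\end{abstract}
\end{frontmatter}

\section*{Introduction}

In a retrial queue, a customer who finds every server busy enters an orbit and tries again later. Under the classical linear policy, customers in orbit do so independently. Most of the theory assumes exponential retrial times, because the orbit is then described by its size. Many retrials, however, are governed by a clock: an automatic dialler waits a fixed number of seconds, an aircraft flies a holding circuit, and an optical packet goes round a fibre loop. The retrial time is then lattice, and each customer keeps the phase with which he arrived. Two basic questions are whether such a system is stable under the usual load condition, and whether the exponential model describes its congestion correctly.

We answer both questions for Poisson arrivals, i.i.d.\ service times and lattice retrial times with an exponential moment, the second under a regularity assumption on service times. Earlier rigorous work on nonexponential retrials deals mainly with stability (see the survey of Phung-Duc, 2019). Liang and Kulkarni (1993) showed that the load condition $\rho<1$ does not suffice for all single server retrial queues, and that it does suffice when interarrival and retrial times are finite mixtures of Erlang laws. Koba and Kovalenko (2004) treated M/G/1 systems with a class of nonlattice retrial times. Regenerative arguments were developed by Morozov and Phung-Duc (2017), and by Nekrasova (2022), who gave sufficient conditions for one server and general retrial times. Stationary ergodic service times were considered by Altman and Borovkov (1997) for exponential retrials, and by Kernane (2008) for retrial times with a density.

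As for congestion, the M/G/1 system with service time $\sigma$ and exponential retrial time $R$ has stationary mean orbit size
\[
\E Q_\infty=\frac{\lambda^2}{1-\rho}\Big(\E\sigma\,\E R+\tfrac12\E\sigma^2\Big),
\]
and $(1-\rho)Q_\infty$ has a Gamma limit as $\rho\uparrow1$ (Falin and Templeton, 1997). For general $R$, the approximation of Yang et al.\ (1994) and the drift computation of Kernane (2008) treat the residual retrial times in the orbit as independent. This suggests idle periods of order $1/Q$, and hence the order $1/(1-\rho)$ again. Our main result is that this prediction fails in the lattice case. If the service time has a density bounded by a decaying exponential, then
\begin{equation}\label{main}
\E Q_\infty\asymp\frac{1}{1-\rho}\log^{3/2}\frac1{1-\rho}\qquad(\rho\uparrow1),
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. To our knowledge this is new even for the M/M/1 queue with a fixed retry timer.

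Our approach is to count the outstanding work separately at each phase. This gives a recursion which we sum along a sequence of times whose phase moves monotonically. The orbit size is then controlled by the largest excess of random points under a monotone curve. That is the quantity behind up-right matching, whose order was found by Shor (1986) and Leighton and Shor (1989). We quote Shor's lower bound. For the upper bound we adapt the ellipsoid method of Talagrand (1994) to the dependent noise of the queue. Matching estimates were used in heavy traffic by Shah and Tsitsiklis (2008), who obtained an upper bound of the form (\ref{main}) for a bin packing queue. Our backward sequence resembles the paths in Hammersley's process (Aldous and Diaconis, 1995), and following the phase of a waiting request goes back to Stone and Fuller (1973) in drum scheduling. Section 1 gives the recursion and the stability condition. Section 2 proves the lower bound for general lattice policies. Section 3 proves the upper bound for the linear policy and draws the consequences.

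\section{Linear Retrial Policy}

Customers arrive at the points $a_1<a_2<\cdots$ of a Poisson process of rate $\lambda$ on $(0,\infty)$. The system is initially empty and has $m$ servers and no waiting room. The $l$th service begins at time $b_l$ and lasts $\sigma_l$. The $\sigma_l$ are positive and i.i.d., with distribution function $F$ and mean $\beta<\infty$. Put $\rho=\lambda\beta/m$ and $\eps=1-\rho$. Retrial times are independent copies of a positive variable $R$, independent of arrivals and service times.

\medskip\noindent\textbf{(H1)} \emph{$R$ is lattice and $\E e^{\theta R}<\infty$ for some $\theta>0$.}\medskip

We take the span of $R$ as the unit of time. Customer $i$ carries a renewal set $\cR_i=\{0,R_{i,1},R_{i,1}+R_{i,2},\dots\}$. His waiting time $w_i$ is the first $j\in\cR_i$ such that a server is available at time $a_i+j$. Let $Q(s)$ be the orbit size, $B(s)$ the number of busy servers and $I(s)=m-B(s)$, all right-continuous. The system is \emph{stable} if the time between two successive instants at which it becomes empty has finite mean. Such a cycle begins with an exponential idle period, so in the stable case $Q(t)$ converges in total variation to a proper limit $Q_\infty$.

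The letters $c,C$ denote positive constants which may change from line to line. They depend only on $m$ and the laws of $\sigma_1$ and $R$. Convolution kernels, including $\bar F=1-F$, are zero on $(-\infty,0)$.

The \emph{slots} of customer $i$ are the times $a_i+j$ with $j$ an integer and $0\le j<w_i$. Almost surely no two arrival times differ by an integer, so each slot belongs to one customer and no service begins at a slot. Let $A$, $S$ and $U$ be the counting measures of arrivals, service starts and slots. Then $Q(s)=U(s-1,s]$. Given kernels $\kappa_i$ that are nonnegative and nonincreasing on $[0,\infty)$, put
\[
W(s)=\sum_i\sum_{0\le j<w_i}\kappa_i(s-a_i-j).
\]
This function increases only by jumps at slots. Telescoping in $j$ gives the recursion
\begin{equation}\label{rec}
W(s)=W(s-1)+\sum_i\kappa_i(s-a_i)-\sum_i\kappa_i(s-a_i-w_i).
\end{equation}

A slot $s$ is \emph{missed} if $I(s)>0$. Let $K_i$ be the number of missed slots of customer $i$, and define the measure $\nu(E)=\sum_{a_i\in E}(1+K_i)$. The \emph{descent from $s$} is the finite sequence in which $t_0$ is the last slot in $[0,s]$ and $t_{k+1}$ is the last slot in $[0,t_k-1]$, for as long as such slots exist. Once it meets a slot of customer $i$, it follows his slots down to $a_i$. Hence, if $\tau$ is a whole descent, or an initial part of one ending at an arrival time,
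\begin{equation}\label{idle}
\sum_{s\in\tau}I(s)\le m\,\nu(\tau).
\end{equation}

A finite set $\tau\subset[0,\infty)$ is \emph{spaced} if its points are at least $1$ apart. Its \emph{slack} is $d(\tau)=\max\tau-\min\tau-(|\tau|-1)$. A \emph{run} is a family $(n+\gamma_n)_{n\in\cI}$, where $\cI$ is a finite interval of nonnegative integers and $\gamma$ is nondecreasing with values in $[0,1]$. If $s_1<s_2<\cdots$ are the points of a spaced set $\tau$, then $s_l-l$ is nondecreasing with total increase $d(\tau)$. Cutting wherever $\lfloor s_l-l\rfloor$ changes splits $\tau$ into at most $d(\tau)+2$ runs, with disjoint index intervals and all $\gamma_n<1$.

Let $\cF_0$ be generated by all arrivals and renewal sets, and $\cF_l$ by $\cF_0$ and $\sigma_1,\dots,\sigma_l$. Then $b_l$ is $\cF_{l-1}$-measurable, so $S[0,n)$ is a stopping time for $(\cF_l)$. Write $S_n=S[n,n+1)$ and fix $\delta>0$ with $\PP(\sigma_1>\delta)\ge1/2$. At most $m(1+1/\delta)$ services longer than $\delta$ can begin in $[n,n+1)$. Thus, given $\cF_{S[0,n)}$, the variable $S_n$ is dominated by a fixed negative binomial law. Successive conditioning gives
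\begin{equation}\label{starts}
\E\Big[\exp\Big(\sum_nv_nS_n\Big)\,\Big|\,\cF_0\Big]\le\exp\Big(C\sum_nv_n\Big)\quad\text{whenever }0\le v_n\le c.
\end{equation}

The first lemma replaces the independence of residual retrial times.

\begin{lem}\label{missed}
Under (H1) there is $\theta>0$, depending only on the law of $R$, such that $\E e^{\theta\nu(E)}\le e^{\lambda|E|}$ for every bounded Borel set $E$.
\end{lem}

\begin{pf}
For an infinite set $D\subset\mathbb Z_+$ and one renewal set $\cR$, let $K(D)$ count the elements of $D$ before the first element of $D\cap\cR$. By the renewal theorem there are $n_0\ge1$ and $p>0$ with $\PP(n\in\cR)\ge p$ for $n\ge n_0$. The distance $O$ from any integer level to the first renewal at or after it satisfies
\[
\PP(O>x)\le\sum_{j\ge1}\PP(R>j+x)\le Ce^{-cx}.
\]
From a renewal epoch $r$, initially $0$, take the first $s\in D$ with $s\ge r+n_0$ and move to the first renewal $s+O$ at or after $s$. Stop if $O=0$, and otherwise repeat. Each round passes at most $n_0+O$ elements of $D$. For small $\theta$, the conditional mean of $e^{\theta(n_0+O)}\mathbb I\{O>0\}$ in each round is at most $1-p/2$. Summing over rounds bounds $\E e^{\theta K(D)}$ uniformly in $D$. After decreasing $\theta$, Jensen's inequality gives $\sup_D\E e^{\theta(1+K(D))}\le2$.

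Now condition on the arrivals, the service times and the renewal sets of customers arriving outside $E$. Run the system chronologically. Whenever an unserved customer $i$ with $a_i\in E$ reaches a time $a_i+j$ at which a server is available, ask whether $j\in\cR_i$. He receives $K_i$ negative answers. Each question is determined by the previous answers and concerns a single renewal set, so these sets remain independent given the answers.

Assign a value to each such customer. If he has been served, it is $e^{\theta(1+K_i)}$. If he has received only negative answers, at the set $D_0$, it is
\[
\sup_D\E\big[e^{\theta(1+K(D))}\mid\cR\cap D_0=\emptyset\big],
\]
where $D$ ranges over infinite sets with initial segment $D_0$. After a question at $j$, his expected new value is the same supremum restricted to sets whose next element is $j$. The other values do not change. The product of the values is therefore a supermartingale along the questions. It starts at most at $2^{A(E)}$, and each factor is at least $e^{\theta(1+k)}$ after $k$ negative answers. Monotone convergence yields $\E e^{\theta\nu(E)}\le\E2^{A(E)}\le e^{\lambda|E|}$. \qed
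\end{pf}

\begin{thm}\label{stab}
Assume (H1) and $\beta<\infty$. The system is stable if and only if $\rho<1$.
\end{thm}

\begin{pf}
A stable system has on average $\lambda\beta$ busy servers and is empty a positive fraction of the time, so $\rho<1$. Conversely, suppose that $\rho<1$ and the system is not stable. By the renewal theorem, the probability that it is empty at time $t$ tends to $0$. In this proof we attach the service times to the customers on arrival, which does not change the law of the system.

Fix an integer $L\ge2$. Call the block $[jL,(j+1)L)$ \emph{covered} if some customer is in orbit throughout $[jL-1,t]$, where $t=(j+1)L+1$. We first show that
\begin{equation}\label{cover}
\PP(\text{block $j$ is not covered})\to0\qquad(j\to\infty).
\end{equation}
If it is not covered, everyone in orbit at time $t$ is \emph{recent}, that is, arrived in $(t-L-2,t]$. For $x\ge1$, the probability that a service begun by time $t$ ends after $t+x$ is at most $\sum_{n\le t}\E S_n\,\bar F(t+x-n-1)$. By (\ref{starts}) this tends to $0$ as $x\to\infty$, uniformly in $t$. Given $\delta>0$, we can thus choose $x$, independent of $j$, so that with probability at least $1-\delta$ there is no such service, there are at most $x$ recent customers, and their service times are at most $x$. If in addition the block is not covered, then, until the next arrival, a recent customer can fail at most $x(x+1)$ times after $t+x$. The renewal sets and relative arrival times of recent customers have the same law for all $j\ge1$. Hence, for some $y$ independent of $j$,
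\[
\PP(\text{empty at }t+y)\ge e^{-\lambda y}\big(\PP(\text{block $j$ is not covered})-2\delta\big).
\]
This proves (\ref{cover}).

In (\ref{rec}), let $\kappa_i$ be the indicator of $[0,\sigma)$, with $\sigma$ the service time of customer $i$. Then $W(s)-W(s-1)=Y(s)-B(s)$, where $Y$ is the M/G/$\infty$ queue with the same input. Let $\tau$ be the descent from $NL$. We have $W(t_k-1)\le W(t_{k+1})$, and $W(t_k-1)=0$ at the last point. Summing and using (\ref{idle}) gives
\begin{equation}\label{sum}
0\le\sum_{s\in\tau}\big(Y(s)-m+m\nu\{s\}\big).
\end{equation}

Let $X_j$ be the supremum of $\sum_s(Y(s)-m\rho+m\nu\{s\})$ over runs in block $j$ with all $\gamma_n<1$, the empty run included. Let $Y^*\ge Y$ be the stationary M/G/$\infty$ process, whose mean is $m\rho$. For an integer $r$, split a run into at most $r$ parts according to the interval $[l/r,(l+1)/r)$ containing $\gamma_n$. On part $l$,
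\[
Y(n+\gamma_n)+m\nu\{n+\gamma_n\}\le Y^*(n+\tfrac lr)+(m+1)\,\nu\big[n+\tfrac lr,n+\tfrac{l+1}r\big).
\]
Consequently
\[
X_j\le\sum_{l<r}\max_{\cI}\Big|\sum_{n\in\cI}\big(Y^*(n+\tfrac lr)-m\rho\big)\Big|+(m+1)\max_E\nu(E).
\]
Here $\cI$ ranges over integer intervals in the block, and $E$ over at most $(L+1)^{r+1}$ deterministic sets of measure at most $L/r$. The first term has mean $o(L)$ by the ergodic theorem. By Lemma \ref{missed} and Jensen's inequality, the second has mean at most $C(L/r+r\log L)$. As $r$ is arbitrary, $\sup_j\E X_j=o(L)$. The same bound shows that, for fixed $L$, the $X_j$ are uniformly integrable. Fix $L$ such that $3\E X_j\le m\eps(L-1)-1$ for all $j$.

Suppose that block $j<N$ is covered, and let $u$ be the last slot of the covering customer in $[0,(j+1)L]$. Then $t_0\ge u$. Since $u-1,\dots,u-L+1$ are slots, the descent has a point in each of $[u-l,u-l+1)$, $1\le l\le L-1$. It therefore has at least $L-1$ points in the block. Its points in the block have slack less than $2$, so they form at most three runs and contribute at most $3X_j-m\eps(L-1)$ to (\ref{sum}). Any block contributes at most $LX_j$. The mean contribution of block $j$ is thus at most
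\[
-1+L\,\E\big[(X_j+m)\,\mathbb I\{\text{block $j$ is not covered}\}\big],
\]
which tends to $-1$ by (\ref{cover}). This contradicts (\ref{sum}) for large $N$. \qed
\end{pf}

\section{General Lattice Policies}

Keep the same arrivals and service times. A \emph{lattice policy} is any rule under which $w_i\in\{0,1,\dots,\infty\}$, services are uninterrupted, $B\le m$, and $b_l$ is $\cF_{l-1}$-measurable. Here $\cF_0$ contains all arrivals and any auxiliary randomness, and is independent of $(\sigma_l)$. Examples are the linear policy, backoff rules with integer delays, and a central controller who knows all future arrivals. Inequality (\ref{starts}) holds for every lattice policy, and the constants of this section do not depend on the policy. From now on $1/2\le\rho\le1$, and we assume:

\medskip\noindent\textbf{(H2)} \emph{$F$ has a density satisfying $f(x)\le C_0e^{-\alpha x}$ for some $C_0,\alpha>0$.}\medskip

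This includes uniform and phase-type service times. Put
\[
\varphi(x)=\sqrt x\,\log^{3/4}x,\quad\Lambda=\log(e/\eps),\quad T_\eps=\eps^{-2}\Lambda^{3/2},\quad t^*=\min(t,T_\eps),
\]
with $T_0=\infty$. Note that $\log T_\eps\asymp\Lambda$ and $\varphi(T_\eps)\asymp\Lambda^{3/2}/\eps$.

We now use (\ref{rec}) with $\kappa_i=\bar F$, so that $W=\bar F*U$. Let $\tilde A(ds)=A(ds)-\lambda\,ds$ on $[0,\infty)$, and define
\[
Z^A=\bar F*\tilde A,\qquad Z^S=B-\bar F*S,\qquad Z=Z^A+Z^S.
\]
The recursion becomes $W(s)=W(s-1)+\xi(s)$, where
\begin{equation}\label{xi}
\xi(s)=Z(s)+I(s)-m\eps-r(s),\qquad r(s)=\lambda\int_s^\infty\bar F\le Ce^{-\alpha s},
\end{equation}
for $s\ge0$. Both $\xi$ and $Z$ vanish for $s<0$.

We use two standard estimates. If $\Phi$ is deterministic with $|\Phi|\le C$, then for $|\theta|\le1$
\begin{equation}\label{poi}
\E\exp\Big(\theta\int\Phi\,d\tilde A\Big)\le\exp\Big(C\theta^2\int|\Phi|\Big).
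\end{equation}
If $\E e^{\theta X}\le e^{\theta^2v}$ for $|\theta|\le\theta_0$, then for $x>0$
\begin{equation}\label{bern}
\PP\big(|X|>2\sqrt{vx}+x/\theta_0\big)\le2e^{-x}.
\end{equation}
For a finite set $\cI\subset\mathbb Z_+$ and $\gamma,\gamma'\in[0,1]^{\cI}$, write $Z[\gamma]=\sum_{n\in\cI}Z(n+\gamma_n)$ and $\|\gamma-\gamma'\|=\sum_n|\gamma_n-\gamma'_n|$.

\begin{lem}\label{expo}
Under (H2) there is $\theta_0>0$ such that, for every lattice policy, all deterministic $\gamma,\gamma'$ and $|\theta|\le\theta_0$,
\[
\E e^{\theta Z[\gamma]}\le e^{C\theta^2|\cI|},\qquad\E e^{\theta(Z[\gamma]-Z[\gamma'])}\le e^{C\theta^2\|\gamma-\gamma'\|}.
\]
Both bounds hold for $Z^S$ conditionally on $\cF_0$. Moreover $\E\exp(\theta_0\int_Ef*S)\le e^{C|E|}$ for bounded Borel sets $E$.
\end{lem}

\begin{pf}
We have $\int_Ef(s-b_l)\,ds\le v_{\lfloor b_l\rfloor}$, where $v_n=C\int_{E\cap[n,\infty)}e^{-\alpha(s-n)}ds$. Since $v_n\le C$ and $\sum v_n\le C|E|$, the last assertion follows from (\ref{starts}).

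For the others, the Cauchy--Schwarz inequality lets us treat $Z^A$ and $Z^S$ separately. The function $\sum_n\bar F(n+\gamma_n-\cdot)$ is bounded by $C$ and has integral at most $\beta|\cI|$. Replacing $\gamma$ by $\gamma'$ changes it by at most $2\|\gamma-\gamma'\|$ in $L^1$, because $\bar F$ has total variation $2$ on the line. So (\ref{poi}) gives both bounds for $Z^A$.

Each of the two expressions for $Z^S$ has the form $X=\sum_l(X_l-\E[X_l\mid\cF_{l-1}])$. We claim that
\[
\E\big[X_l^2e^{\alpha|X_l|/4}\mid\cF_{l-1}\big]\le v_{\lfloor b_l\rfloor},
\]
with deterministic $v_n\le C$ whose sum is at most $C|\cI|$ or $C\|\gamma-\gamma'\|$, respectively. In the first case, $X_l\le\sigma_l+2$ counts the points $n+\gamma_n$ in $[b_l,b_l+\sigma_l)$, and (H2) allows $v_n=C\sum_{k\in\cI}e^{-\alpha|k-n|/2}$. In the second case, use
\begin{equation}\label{zs}
Z^S(s)=\sum_l\big(F(s-b_l)-\mathbb I\{b_l+\sigma_l\le s\}\big).
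\end{equation}
Then $|X_l|\le\mathbb I\{b_l+\sigma_l\in E\}$, where $E$ is the union of the intervals between $n+\gamma_n$ and $n+\gamma_n'$, and the first paragraph applies. This proves the claim.

For small $|\theta|$, the exponential supermartingale inequality now shows that $\exp(2\theta X-4\theta^2\sum v_nS_n)$ has mean at most $1$ given $\cF_0$. Cauchy--Schwarz and (\ref{starts}) give $\E[e^{\theta X}\mid\cF_0]\le\exp(C\theta^2\sum v_n)$. \qed
\end{pf}

We quote the following result of Shor (1986). Give independent symmetric signs to $n$ independent uniform points in the unit square, and match as many minus points as possible to distinct plus points lying above and to their right. For large $n$, the expected number of unmatched points is at least $c\varphi(n)$.

For nondecreasing $g:[0,1]\to[0,1]$, let $D_g$ be the part of the square under the graph of $g$. By Hall's theorem and a reflection, Shor's result says that the largest sum of signs in a set $D_g$ has mean at least $c\varphi(n)$. Let $\Pi,\Pi'$ be independent Poisson processes of intensity $n$ on the square. Poissonizing gives $\E\sup_g(\Pi-\Pi')(D_g)\ge c\varphi(n)$. Taking complements and turning the square by a half-turn shows that $\sup_g(n|D_g|-\Pi'(D_g))$ and $\sup_g(\Pi(D_g)-n|D_g|)$ have the same mean. Hence, for large $n$,
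\begin{equation}\label{shor}
\E\sup_g\big(\Pi(D_g)-n|D_g|\big)\ge c\varphi(n).
\end{equation}

\begin{thm}\label{lower}
Assume (H2) and $1/2\le\rho\le1$. For every lattice policy and every $t\ge2$,
\[
\PP\big(Q(t)<c\varphi(t^*)\big)\le C\exp(-c\log^{3/2}t^*).
\]
\end{thm}

\begin{pf}
We may suppose that $t^*$ is large. Let $M\le t/2$ be a large integer, to be chosen, and let $\cI=\{\lfloor t\rfloor-M,\dots,\lfloor t\rfloor-1\}$. Call $X$ \emph{negligible} if, for every $\delta>0$,
\[
\PP(|X|>\delta\varphi(M))\le C_\delta\exp(-c_\delta\log^{3/2}M).
\]
By (\ref{bern}), the maximum modulus of $CM$ variables, each satisfying $\E e^{\theta X}\le e^{C\theta^2M}$ for $|\theta|\le c$, is negligible.

\emph{Step 1: a run with many arrivals.} Let
\[
\Gamma=\max_\gamma\sum_{n\in\cI}\tilde A(n,n+\gamma_n],
\]
over nondecreasing $\gamma\in[0,1]^{\cI}$. It suffices to consider values $\gamma_n$ equal to $0$ or to the fractional part of an arrival time before $t$. So there is an $\cF_0$-measurable maximizer.

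Send each arrival $n+x$, with $n\in\cI$ and $0<x\le1$, to the point $((n-\min\cI+u)/M,x)$, where the $u$ are independent and uniform on $[0,1]$. This gives a Poisson process $\Pi$ of intensity $\lambda M$ on the square. The choice $\gamma_n=g((n-\min\cI+1)/M)$ shows that $\Gamma\ge\Pi(D_g)-\lambda M|D_g|-\lambda$. By (\ref{shor}), $\E\Gamma\ge c\varphi(M)$. If we reveal the arrivals one unit interval at a time, the martingale differences of $\Gamma$ are bounded by $A(n,n+1]+\lambda$. Hence $\Gamma-\E\Gamma$ is negligible.

\emph{Step 2: the sum of $\xi$ on this run.} Let $\gamma$ be the maximizer and $s_n=n+\gamma_n$. Since $d\bar F=\delta_0-f(x)\,dx$,
\[
Z^A[\gamma]=\Gamma+\sum_{n\in\cI}Z^A(n)-\int_0^1\sum_{n:\gamma_n>y}(f*\tilde A)(n+y)\,dy.
\]
The second term is negligible by (\ref{poi}). In the third, $\{n:\gamma_n>y\}$ is a final segment of $\cI$. Bound the integrand by its maximum modulus over final segments. By (\ref{poi}) and Jensen's inequality, the resulting integral $X$ satisfies $\E e^{\theta X}\le2Me^{C\theta^2M}$ for $0\le\theta\le1$, so it is negligible. Also $Z^S[\gamma]$ is negligible, by the conditional form of Lemma \ref{expo}. As $I\ge0$, (\ref{xi}) yields
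\begin{equation}\label{low1}
\sum_n\xi(s_n)\ge c\varphi(M)-m\eps M-\text{(negligible)}.
\end{equation}

\emph{Step 3: comparison with the orbit.} The intervals $[s_n,s_{n+1}-1]$ have total length at most $1$. Apart from its upward jumps, $W$ decreases at rate $f*U$. Telescoping $\xi(s_n)=W(s_n)-W(s_n-1)$ and using (H2), we get
\[
\sum_n\xi(s_n)\le\sup_sW(s)+\sup_s(f*U)(s)\le C\sup_s\sum_{k\ge0}e^{-\alpha k}Q(s-k),
\]
where $s$ ranges over $[\min\cI,t]$. Since $Q(s-k)\le Q(s)+S(s-k,s]$, the last sum is at most
\[
CQ(s)+C\sum_{n\le\lfloor s\rfloor}e^{-\alpha(\lfloor s\rfloor-n)}S_n.
\]
By (\ref{starts}), the maximum of the second term over $s$ is negligible.

Next, $Q(s)=Q(t)+S(s,t]-A(s,t]$. Let $n$ be an integer in $[\min\cI,t]$ and put $k=\lceil m(t-n)/\beta+\delta\varphi(M)\rceil$. If $S[n,t]\ge k$, the $k$ service times following the stopping index $S[0,n)$ have sum at most $m(t-n)$ plus $m$ times their maximum. They are i.i.d.\ with exponential tails, so this has probability at most $C_\delta\exp(-c_\delta\log^{3/2}M)$. Apply a union bound over $n$, use (\ref{poi}) for the arrivals, and note that $m/\beta-\lambda=m\eps/\beta$. This gives
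\[
\sup_sQ(s)\le Q(t)+C\eps M+\text{(negligible)}.
\]
Together with (\ref{low1}), we obtain $Q(t)\ge c\varphi(M)-C\eps M-\text{(negligible)}$.

Finally take $M=\lfloor\delta_0t^*\rfloor$. Since $x/\varphi(x)$ is increasing for $x\ge5$ and $t^*\le T_\eps$, we have $\eps M/\varphi(M)\le C\sqrt{\delta_0}$ for large $t^*$. A sufficiently small constant $\delta_0$ completes the proof. \qed
\end{pf}

\section{Linear Retrial Policy in Heavy Traffic}

We return to the linear policy and show that it attains the lower bound. A descent depends on the whole history, so we need to bound the noise on all spaced sets at once. The first lemma is a special case of the ellipsoid method of Talagrand (1994), for which we include a proof.

\begin{lem}\label{nets}
Let $J\ge1$ be an integer and $\mathcal G$ a finite set of nondecreasing functions from $[0,1]$ to $[0,1]$. There are maps $\pi_k:\mathcal G\to\mathcal G$, $0\le k\le J$, such that, with an absolute constant $C$,
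\[
|\pi_k(\mathcal G)|\le Je^{C2^k},\qquad\sum_{k=0}^J4^k\|g-\pi_kg\|_{L^1}^2\le C\quad(g\in\mathcal G).
\]
\end{lem}

\begin{pf}
Complete the graph of $g$ to a monotone curve from $(0,0)$ to $(1,1)$. For $0\le u\le2$, let $y_g(u)$ be the height at which it meets the line $x+y=u$. Then $y_g$ is Lipschitz with $0\le y_g'\le1$. Computing the area between two curves in these coordinates gives $\|g-\tilde g\|_{L^1}=\int_0^2|y_g-y_{\tilde g}|$. Expand
\[
y_g(u)-u/2=\sum_{j\ge1}c_j\sin(\pi ju/2).
\]
The sines are orthonormal on $[0,2]$, and Parseval's identity for the derivative gives $\sum j^2c_j^2\le1$.

With $n=2^k$, let $\ell_k$ be the least positive multiple of $1/J$ such that
\[
\ell_k^2\ge\sum_j\min(j/n,n/j)\,j^2c_j^2.
\]
Then $\ell_k$ takes at most $J$ values, $\sum_{k\le J}\ell_k^2\le C$, and $\sum_{j>n}c_j^2\le\ell_k^2/n^2$. For $j\le n$, round $c_j$ towards zero to $z_j\ell_kn^{-3/2}$ with $z_j\in\mathbb Z$. The total squared rounding error is at most $\ell_k^2/n^2$, and $\sum_{j\le n}(j/n)^3z_j^2\le n$. The number of integer vectors satisfying this inequality is at most
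\[
e^n\prod_{j\le n}\sum_{z\in\mathbb Z}e^{-(j/n)^3z^2}\le e^n\prod_{j\le n}3(n/j)^{3/2}\le e^{Cn}.
\]
Two functions with the same data $(\ell_k,z_1,\dots,z_n)$ are within $C\ell_k/n$ in $L^1$. Let $\pi_k$ choose one representative for each value of the data. \qed
\end{pf}

\begin{lem}\label{noise}
Assume (H1), (H2) and $1/2\le\rho\le1$. Let $t\ge0$ and $M=4^J$, with $J\ge1$ an integer. There is a random integer $p^*\ge1$, with $\PP(p^*>p)\le2e^{-pJ^{3/2}}$ for $p=1,2,\dots$, such that every nonempty spaced set $\tau\subset[0,t]$ satisfies
\[
\Big|\sum_{s\in\tau}Z(s)\Big|+\nu(\tau)\le C\varphi(M)\Big(p^*+d(\tau)+\frac{t-\min\tau}M\Big).
\]
\end{lem}

\begin{pf}
A \emph{$p$-path} is a family of at most $p$ runs, each with at most $M$ indices, whose index intervals are disjoint and lie in $[t-pM,t]$. We denote it by its vector $\gamma$. By the decomposition in Section 1, $\tau$ is a $p$-path for every integer $p\ge d(\tau)+3+(t-\min\tau)/M$.

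Fix $p$ and put $y=pJ^{3/2}$. We show that, with probability at least $1-e^{-y}$, the left side of the asserted inequality is at most $Cp\varphi(M)$ for all $p$-paths. The lemma follows by taking for $p^*$ the least integer from which this bound holds onwards. The index intervals are determined by their endpoints, so they can be chosen in at most $(e(M+1))^{2p}\le e^{Cy}$ ways. All counts below include this choice.

\emph{Step 1: grid paths.} Divide each index interval into consecutive groups of $2^J$ indices, the last possibly shorter. A \emph{grid path} is a $p$-path that is constant on each group and has values in $2^{-J}\mathbb Z$. On a given interval there are at most $4^{2^J}$ grid runs. Identify them with step functions on $[0,1]$ with steps of width $1/M$, extended to the right by the value $1$. Apply Lemma \ref{nets} to this class. In view of its size, we may take $\pi_J$ to be the identity.

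For a grid path $\gamma$, let $\gamma^{(k)}$ be obtained by applying $\pi_k$ to each run. Thus $\gamma^{(J)}=\gamma$. Put $\Delta_k=\|\gamma^{(k)}-\gamma^{(k-1)}\|$. Lemma \ref{nets} and Minkowski's inequality give
\[
\Delta_k=pM2^{-k}u_k\quad\text{with}\quad\sum_{k=1}^Ju_k^2\le C.
\]
There are at most $e^{Cy}$ possible $\gamma^{(0)}$, and at most $e^{C(p2^k+y)}$ possible pairs $(\gamma^{(k-1)},\gamma^{(k)})$. Apply Lemma \ref{expo}, (\ref{bern}) and a union bound. With probability at least $1-e^{-y}/2$, every grid path satisfies
\[
|Z[\gamma]|\le C\big(\sqrt{pMy}+y\big)+C\sum_{k=1}^J\Big(\sqrt{\Delta_k\,p2^k}+\sqrt{\Delta_k\,y}+p2^k+y\Big).
\]
By H\"older's inequality,
\[
\sum_k\sqrt{\Delta_k\,p2^k}=p\sqrt M\sum_k\sqrt{u_k}\le Cp\sqrt M\,J^{3/4}.
\]
Also $\sum_k\sqrt{\Delta_ky}\le C\sqrt{pMy}=Cp\sqrt MJ^{3/4}$, and $\sum_k(p2^k+y)\le Cp\sqrt M$. Hence $|Z[\gamma]|\le Cp\varphi(M)$ for all grid paths.

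\emph{Step 2: arbitrary paths.} For a $p$-path $\gamma$, round its minimum on each group down, and its maximum up, to multiples of $2^{-J}$. This gives grid paths $\gamma^-\le\gamma\le\gamma^+$ with $\|\gamma^+-\gamma^-\|\le3p2^J$. Let $E=\bigcup_n[n+\gamma_n^-,n+\gamma_n^+]$ and $\nu'(E)=\nu(E)+\int_Ef*S$. The definition of $Z^A$ and (\ref{zs}) show that $Z(s')-Z(s)\le A(s,s']+\int_s^{s'}f*S$ for $s\le s'$. Therefore
\[
Z[\gamma^+]-\nu'(E)\le Z[\gamma]\le Z[\gamma^-]+\nu'(E),
\]
and the points of the path have $\nu$-measure at most $\nu'(E)$. Lemmas \ref{missed} and \ref{expo} give $\E e^{c\nu'(E)}\le e^{Cp2^J}$ for each fixed $E$. There are at most $e^{C(p2^J+y)}$ such sets. With probability at least $1-e^{-y}/2$, all of them satisfy $\nu'(E)\le C(p2^J+y)\le Cp\varphi(M)$. \qed
\end{pf}

\begin{thm}\label{upper}
Assume (H1), (H2) and $1/2\le\rho\le1$. Under the linear policy, for all $t\ge2$ and $x\ge1$,
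\[
\PP\big(Q(t)>Cx\,\varphi(t^*)\big)\le\exp(-x\log^{3/2}t^*).
\]
\end{thm}

\begin{pf}
\emph{Step 1: a kernel that decays at a definite rate.} The density $f$ may vanish on intervals, so we modify $\bar F$. Let $\omega(s)=e^{-\alpha s}$ for $s\ge0$, and
\[
\chi=\sum_{k\ge0}f^{*k}*(f-\alpha\omega),
\]
where $f^{*0}$ is the unit mass at $0$. Laplace transforms show that $\bar F+\chi*\bar F=\omega$.

We use the key renewal theorem with exponential rate (Asmussen, 2003, Theorem VII.2.10). It states that if $F$ is spread out with an exponential moment, and $z$ is measurable and bounded by a decaying exponential, then the convolution of $z$ with the renewal measure converges exponentially fast to $\beta^{-1}\int z$. Since $\int(f-\alpha\omega)=0$, we get $|\chi(s)|\le Ce^{-cs}$.

For a constant $\eta\in(0,1/2]$ chosen below, set
\[
\kappa=(1-\eta)\bar F+\eta\omega,\qquad V=\kappa*U=W+\eta\,\chi*W.
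\]
Then $V\ge W/2$, $V\ge\eta e^{-\alpha}Q$, and
\begin{equation}\label{recV}
V(s)-V(s-1)=\xi(s)+\eta\,(\chi*\xi)(s).
\end{equation}
Moreover $-\kappa'\ge\eta\alpha\omega\ge h\kappa$ on $(0,\infty)$ for some $h=h(\eta)>0$. Hence $V'\le-hV$ almost everywhere between slots.

\emph{Step 2: a stopped descent.} Let $V^*=V(s_0)$ be the maximum of $V$ on $[t-1,t]$. Let $q>0$ be a level chosen below, and suppose that $V^*>q$. Follow the descent from $s_0$, and stop at the first $t_k$ that is an arrival time and satisfies $V(t_k-1)\le q$. The last point of the whole descent has both properties, so this is well defined. Let $\tau$ be the set of points visited, and put
\[
d=s_0-t_0+d(\tau),\qquad T=t-\min\tau\le d+|\tau|.
\]
The skipped intervals $[t_0,s_0]$ and $[t_{k+1},t_k-1]$ have total length $d$. If $t_k$ is not an arrival time, then $t_{k+1}=t_k-1$. Thus $V>q$ at the right end of every skipped interval of positive length, and $V$ decreases at rate at least $hq$ throughout that interval. Summing (\ref{recV}) gives
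\begin{equation}\label{key}
V^*\le q-hqd+\sum_{s\in\tau}\xi(s)+\eta\sum_{s\in\tau}(\chi*\xi)(s).
\end{equation}

\emph{Step 3: the two sums.} Apply Lemma \ref{noise} with $M=4^J$ chosen below, and write $\mathcal E=\varphi(M)(p^*+d+T/M)$. The constants in this step do not depend on $\eta$, $q$ or $M$. By (\ref{idle}), (\ref{xi}) and $|\tau|\ge T-d$,
\begin{equation}\label{s1}
\sum_{s\in\tau}\xi(s)\le C\mathcal E-\eps T.
\end{equation}
Apply Lemma \ref{noise} to the sets $(\tau-y)\cap[0,\infty)$ and integrate against $|\chi(y)|\,dy$. Apply it also to the sets $(y+\mathbb Z)\cap[t-T,t]$ and integrate over $y\in[0,1)$. This gives
\[
\Big|\sum_{s\in\tau}(\chi*Z)(s)\Big|\le C\mathcal E,\qquad\Big|\int_{t-T}^tZ\Big|\le C\mathcal E.
\]
The function $u\mapsto\sum_{s\in\tau}|\chi(s-u)|$ vanishes for $u>t$ and is at most $Ce^{-c(t-T-u)^+}$. The remaining terms of (\ref{xi}) therefore contribute at most $C(1+\eps T+\int_{t-T}^tI)$ to $\sum_\tau\chi*\xi$. Since
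\[
\int_{t-T}^t\xi\le\int_{t-1}^tW\le2V^*,
\]
integrating (\ref{xi}) gives $\int_{t-T}^tI\le2V^*+m\eps T+C\mathcal E$. Thus, for a constant $C_1\ge1$,
\begin{equation}\label{s2}
\sum_{s\in\tau}(\chi*\xi)(s)\le C_1(V^*+\eps T+\mathcal E).
\end{equation}

\emph{Step 4: the parameters.} Take $\eta=1/(2C_1)$. From (\ref{key})--(\ref{s2}), for a constant $C_2$,
\[
\tfrac12V^*\le q-hqd-\tfrac12\eps T+C_2\varphi(M)(p^*+d+T/M).
\]
The choice $q=C_2\varphi(M)/h$ cancels the terms in $d$. Let $M$ be the least power of $4$ that is at least $\min(t,LT_\eps)$, where $L\ge1$ is a constant. If $M\ge t$, then $T/M\le1$. Otherwise $LT_\eps\le M<4LT_\eps$, and
\[
\frac{\varphi(M)}M\le\frac\eps{\sqrt L}\Big(\frac{\log(4LT_\eps)}\Lambda\Big)^{3/4}\le\frac\eps{2C_2}
\]
for $L$ large enough, uniformly in $\eps$. In both cases $V^*\le C\varphi(M)p^*$, and this is also true when $V^*\le q$. Since $t^*\le M\le4Lt^*$, we conclude that $Q(t)\le C\varphi(t^*)p^*$. The tail bound on $p^*$, with $J\ge\max(1,\log t^*/\log4)$, proves the theorem. \qed
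\end{pf}

\subsection{The stationary regime}

Letting $t\to\infty$ in Theorems \ref{lower} and \ref{upper}, which Theorem \ref{stab} permits, we obtain the main result.

\begin{cor}\label{stat}
Assume (H1), (H2) and $1/2\le\rho<1$. Under the linear policy,
\[
\PP\big(c\Lambda^{3/2}\le(1-\rho)Q_\infty\le C\Lambda^{3/2}\big)\ge1-Ce^{-c\Lambda^{3/2}}.
\]
For each fixed $k>0$, $\E Q_\infty^k\asymp(\Lambda^{3/2}/(1-\rho))^k$ as $\rho\uparrow1$.
\end{cor}

In particular (\ref{main}) holds, and by Little's law the mean waiting time has the same order. No rescaling of $Q_\infty$ has a Gamma limit, because $Q_\infty$ concentrates on an interval whose endpoints have bounded ratio.

\subsection{Critical load}

\begin{cor}
Assume (H1), (H2) and $\rho=1$. Under the linear policy, almost surely for all large $t$,
\[
c\sqrt t\,\log^{3/4}t\le Q(t)\le C\sqrt t\,\log^{3/4}t.
\]
\end{cor}

\begin{pf}
Here $t^*=t$, and the probabilities in Theorems \ref{lower} and \ref{upper} are summable over integer $t$. Apply the Borel--Cantelli lemma. For $n\le t\le n+1$ we have $Q(n+1)-A(n,n+1]\le Q(t)\le Q(n)+A(n,n+1]$, and $A(n,n+1]=O(\log n)$ almost surely. \qed
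\end{pf}

So the critical system empties only finitely often, however small the span of the retrial time is compared with the mean service time.

\subsection{Deterministic retrial times}

Take $m=1$ and $R\equiv1$. This model also describes the file drum under the shortest-latency-time-first discipline, for which Abate and Dubner (1969) and Fuller and Baskett (1975) proposed approximations. The drum turns once per unit of time. Requests arrive in a Poisson stream, with independent uniform starting angles and i.i.d.\ transfer times. A free head begins the first record whose starting point reaches it.

By the displacement theorem, the times at which the requests first reach the head again form a Poisson process of rate $\lambda$. A request that finds the head busy returns exactly one unit of time later. The stationary mean response time is thus $\frac12+\beta+\E Q_\infty/\lambda$. If the transfer times satisfy (H2), Corollary \ref{stat} shows that it has the order (\ref{main}).

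\begin{rem}
The density assumption in (H2) cannot simply be dropped. Let $m=1$, $R\equiv1$ and $\sigma_l\equiv1$. A service then leaves the phase of the server unchanged, and a blocked customer waits through an amount of idle time that is uniform on $(0,1)$. By Little's law on the idle clock, the mean orbit size while the server is idle is $\lambda\rho/(2(1-\rho))$. The decomposition of Fuhrmann and Cooper (1985) then gives $\E Q_\infty=\rho^2/(1-\rho)$, with no logarithm.
\end{rem}

\begin{rem}
Our bounds determine orders of growth only. We do not prove that the ratio of the two sides of (\ref{main}) converges, and the bounds do not compare lattice and exponential retrials at moderate loads. The independence of service times is used in all three theorems. The stationary ergodic service times of Altman and Borovkov (1997) and Kernane (2008) are not covered.
\end{rem}

\end{document}
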